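# Global logarithmic Sobolev inequalities in the Bayesian training of deep neural networks with ReLU activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin type methods are widely used to train and to sample deep neural networks, and much of their convergence theory assumes that the Gibbs measure satisfies a logarithmic Sobolev inequality (LSI). For networks with more than one hidden layer and a Gaussian prior, that is, ordinary weight decay, it has been open whether this assumption holds. We prove it for fully connected ReLU networks of every depth and width, with or without biases, at every temperature, and for a class of convex losses that includes the squared and cross-entropy losses. Under the standard scaling the LSI constant is bounded uniformly in the width. For bias-free networks with cross-entropy loss it converges to the constant of the prior as the width grows. At low temperature its exponential growth rate is at most the regularized risk of the best constant predictor. We also show that the LSI can fail for the sine activation at every width, as soon as there are two hidden layers.

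## 1 Introduction

Adding Gaussian noise to gradient descent with weight decay gives a standard method for training deep networks and for sampling their Bayesian posteriors. In continuous time this dynamics converges to its Gibbs measure at a uniform exponential rate in relative entropy precisely when that measure satisfies an LSI [3, Chapter 5]. The inequality is often assumed, but to our knowledge it has not been proved for deep nonlinear networks with ordinary weight decay and unrestricted weights. We begin with a short account of what is known.

For guarantees for Langevin algorithms *under an assumed LSI* see Vempala and Wibisono [18]. An LSI follows from *dissipativity together with a lower bound on the Hessian* [6, 15]. The Hessian of the risk of a deep network is generally unbounded below, and for ReLU it has a singular part. Lovas et al. [14] show that a quadratic penalty need not even make a network risk dissipative, and they therefore use *penalties of higher order*.

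For *shallow networks*, Kumar, Jha and Mukherjee [12] use a Poincaré inequality that requires a frozen output layer, a bounded smooth activation, and a penalty above a threshold. Chizat [7] treats the mean-field limit, and uses Euler's identity to handle smooth 2-homogeneous neurons under strong weight decay. For *wide deep networks* with smooth activations, Tsipory et al. [17] bound the training loss by an argument that avoids functional inequalities.

The closest work is that of Tiwary, Jhajharia and Banerjee [16], on wide bias-free classification networks with bounded smooth activations. They prove a global Poincaré inequality at every depth and a global LSI for one hidden layer. With more hidden layers they obtain an LSI only for the posterior *conditioned on bounded operator norms* of the hidden weight matrices. They point out that their method does not control the entropy outside this set.

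In this work we prove the global LSI for deep ReLU networks. We also show that it is false in the class of activations admitted in [16]. We first explain the objects in the main theorem.

The number $L\ge2$ counts the affine layers, and $\ell_0,\dots,\ell_L$ are the widths. The parameter is $\theta=(A^1,\dots,A^L)$, where $A^k=(W^k,b^k)\in\mathbb R^{\ell_k\times(\ell_{k-1}+1)}$. Given an activation $\phi$, applied coordinatewise, and scales $\alpha_k>0$ and $\tau_k\ge0$, the network is
$$h^0(x)=x,\qquad z^k(x)=\alpha_kW^kh^{k-1}(x)+\tau_kb^k,\qquad h^k(x)=\phi(z^k(x)),\qquad \mathcal N^\theta(x)=z^L(x).\tag{1.1}$$
The prior $\gamma$ on $\theta$ is standard Gaussian. Thus $\alpha_k^2$ and $\tau_k^2$ are the prior variances of the effective weights and biases, and $\tau_k=0$ removes the biases of layer $k$.

We call a measurable loss $\mathbf l(z,y)\ge0$ *$(G,H)$-admissible*, where $G,H\ge0$, if it is convex and continuously differentiable in $z\in\mathbb R^{\ell_L}$ and
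$$|\nabla_z\mathbf l(z,y)|^2\le G^2+H\,\mathbf l(z,y).\tag{1.2}$$
The squared loss is $(0,4)$-admissible and the cross-entropy loss is $(\sqrt2,0)$-admissible.

For an absolutely continuous probability measure $\rho$ we write
$$\rho(F)=\int F\,d\rho,\qquad \operatorname{Ent}_\rho(F)=\rho(F\log F)-\rho(F)\log\rho(F),\qquad \mathcal E_\rho(f)=\rho(|\nabla f|^2).$$
A *test function* is a bounded Lipschitz function. The LSI constant $C_{\rm LS}(\rho)\in[0,\infty]$ is the least $C$ such that $\operatorname{Ent}_\rho(f^2)\le2C\,\mathcal E_\rho(f)$ for all test functions $f$. The prior has $C_{\rm LS}(\gamma)=1$.

**Theorem 1.1.** *For all $L\ge2$, $\mathbf c\ge1$ and $\varepsilon>0$ there exists $c\ge1$ with the following property. Let $m,n,\ell_0,\ell_L\in\mathbb N$, let $\ell_1=\dots=\ell_{L-1}=m$, let $\phi(t)=\max\{t,0\}$, let $\mathbf l$ be $(G,H)$-admissible, and let $(x_i,y_i)_{i=1}^n$ be data. Assume for all $i$ that*
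$$\max\{\ell_L,\,G,\,H,\,\mathbf l(0,y_i),\,\alpha_1|x_i|,\,\sqrt m\,\alpha_2,\dots,\sqrt m\,\alpha_L,\,\tau_1,\dots,\tau_L\}\le\mathbf c,$$
*and let $\Pi(d\theta)\propto\exp\bigl(-\sum_{i=1}^n\mathbf l(\mathcal N^\theta(x_i),y_i)\bigr)\gamma(d\theta)$ be the posterior. Then*

*(i) $C_{\rm LS}(\Pi)\le(n+1)^{cn}$, whatever the width $m$,*

*(ii) if $m\ge cn^{L+3}$, then $C_{\rm LS}(\Pi)\le cn^{3L+2}$,*

*(iii) if $m\ge cn^{L+3}$ and $H=0$, then $C_{\rm LS}(\Pi)\le L+\varepsilon$, and*

*(iv) if $m\ge cn^{L+3}$, $H=0$ and $\tau_2=\dots=\tau_L=0$, then $|C_{\rm LS}(\Pi)-1|\le\varepsilon$.*

The theorem needs no separation of the data and no lower bound on a kernel eigenvalue, and $c$ does not depend on the input dimension. Along the Langevin semigroup, which is the symmetric semigroup of the form $\mathcal E_\Pi$, the relative entropy to $\Pi$ therefore contracts by the factor $e^{-2t/C_{\rm LS}(\Pi)}$ from every initial law of finite relative entropy.

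Theorem 1.1 is proved in Subsection 6.2. Three further results accompany it.

- Theorem 6.1 gives an explicit finite bound for arbitrary widths, scales and temperatures. It also covers population risks.
- Corollary 6.2 and Proposition 6.3 bound the low temperature growth rate of the constant and show that the bound is sharp for small weight decay.
- Theorem 7.1 gives $C_{\rm LS}(\Pi)=\infty$ for $\phi=\sin$, every $L\ge3$ and all widths, with a single observation.

The central idea comes from Hutzenthaler, Jentzen, Pohl, Riekert and Scarpa [11]. To prove convergence of stochastic gradient descent for constant target functions, they use a Lyapunov function with quadratic part $\sum_k(|W^k|^2+k|b^k|^2)$. Weighting each bias by its depth restores Euler's identity for networks with biases; see [11, Proposition 3.2], and see [13] for a later use of such weights. We use the variant
$$V(\theta)=\sum_{k=1}^L\bigl(|W^kP_k|^2+k|b^k|^2\bigr),\tag{1.3}$$
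where $P_k$ projects onto the span of the features that the data produce in layer $k-1$. With a Gaussian prior the identity is useful for arbitrary targets, because its error is at most the risk of the zero predictor. The projections reduce the relevant dimension from order $m^2$ to order $nm$, which makes the bounds uniform in the width. We combine this with an entropy estimate in which the Lipschitz constant of the network enters only through its logarithm. No second derivatives are needed.

Several questions remain. Our width requirement exceeds the condition $m\gg n^3$ under which [16] treats the conditioned posterior, and we do not claim that the powers of $n$ are optimal. We do not know whether the bound $L$ in item (iii) can be replaced by $1$, or whether the global LSI holds for $\tanh$. We do not analyze time discretizations.

Section 2 contains the framework and the Lyapunov estimate for the risk. Section 3 collects general tools. Section 4 reduces the global LSI to an LSI on a set of bounded operator norms, and Section 5 proves the latter. Section 6 combines the two, and Section 7 contains the counterexample.

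## 2 Properties of the risk function of deep ReLU networks

In this section we fix the framework and prove two deterministic results. Lemma 2.2 gives Lipschitz bounds in terms of operator norms. Proposition 2.3 is the projected form of the identity of [11]. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

### 2.1 Mathematical framework

**Setting 2.1.** Let $L\ge2$ and consider the network (1.1) with arbitrary widths. Let $\phi$ be 1-Lipschitz with $\phi(st)=s\phi(t)$ for all $s>0$ and $t\in\mathbb R$. Let $\mathcal X\subseteq\mathbb R^{\ell_0}$ be a bounded Borel set with at most $n\in\mathbb N\cup\{\infty\}$ elements, let $\mathcal Y$ be a measurable space, and let $\mu$ be a probability measure on $\mathcal X\times\mathcal Y$. Let $\mathbf l$ be $(G,H)$-admissible with $\int\mathbf l(0,y)\,d\mu<\infty$, let $\beta>0$, and put
$$\mathcal L(\theta)=\int\mathbf l(\mathcal N^\theta(x),y)\,d\mu,\qquad U=\beta\mathcal L,\qquad Z=\gamma(e^{-U}),\qquad \Pi=Z^{-1}e^{-U}\gamma,\qquad \mathcal E=\mathcal E_\Pi.$$

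Let $P_k$ be the orthogonal projection onto $\operatorname{span}\{h^{k-1}(x):x\in\mathcal X\}$. Let $\omega_k=k$ if $\tau_k>0$ and $\omega_k=1$ if $\tau_k=0$, and let $\omega=\max_k\omega_k$. Put
$$v(\theta)=(W^kP_k,\ \omega_kb^k)_{k=1}^L,\qquad V(\theta)=\langle v(\theta),\theta\rangle,\qquad S(\theta)=\Bigl(\sum_{k=1}^L\|A^k\|^2\Bigr)^{1/2},$$
$$U_0=U(0),\qquad U_*=\min_{b\in\mathbb R^{\ell_L}}\Bigl[\beta\int\mathbf l(\tau_Lb,y)\,d\mu+\tfrac12|b|^2\Bigr].$$

Let $\delta\in(0,\frac12]$, and let $\alpha,\tau,D>0$ satisfy
$$\alpha\ge\max_{k\ge2}\alpha_k,\qquad \tau\ge\max\{\tau_1,\dots,\tau_L,\ \alpha_1\sup\nolimits_{\mathcal X}|x|\},\qquad D\ge U_0+\ell_0+\sum_{k=1}^L\ell_k(\min\{n,\ell_{k-1}\}+1).$$
Define
$$p=\ell_L\min\{n,\ell_{L-1}+1\},\quad J=U_0+p,\quad B=(\beta^2G^2+\beta HJ)^{1/2},\quad M(t)=2\tau\sqrt L\,(1+\alpha t)^{L-1},$$
$$\Delta=D\Bigl[6L+\log\frac{1+B^2M(L\sqrt{D/\delta})^2}{\delta}\Bigr],\qquad r=\sqrt{8L\Delta/\delta},$$
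$$\Gamma=B+\beta HrM(r),\qquad \kappa=\alpha BM(r)\sqrt{2J},\qquad \zeta=6\alpha\Gamma M(r)\sqrt J.$$
Finally, let $K=\{\theta:\max_k\|A^k\|\le r\}$, $\Pi_K=\Pi(\,\cdot\mid K)$ and $C_K=C_{\rm LS}(\Pi_K)$.

The projection $P_k$ depends only on $A^1,\dots,A^{k-1}$ and has rank at most $\min\{n,\ell_{k-1}\}$. It is Borel measurable, since it projects onto the range of $\sum_i2^{-i}h^{k-1}(x_i)h^{k-1}(x_i)^\top$ for a dense sequence $(x_i)$ in $\mathcal X$. When the other layers are fixed, $U$ depends on $A^k$ only through $(W^kP_k,b^k)$.

### 2.2 Lipschitz estimates for the realization functions

Put $\Psi^k(x)=(\alpha_kh^{k-1}(x),\tau_k)$, so that $z^k=A^k\Psi^k$. Put also
$$\mathfrak g(\theta)=\beta\Bigl(\int|\nabla_z\mathbf l(\mathcal N^\theta(x),y)|^2\,d\mu\Bigr)^{1/2},\qquad M_k=M\bigl(\max\nolimits_{j\ne k}\|A^j\|\bigr).$$

**Lemma 2.2.** *Assume Setting 2.1 and let $x\in\mathcal X$. Then*

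*(i) on $\{\max_{j<L}\|A^j\|\le r\}$ the map $(A^1,\dots,A^{L-1})\mapsto\Psi^L(x)$ is bounded in norm by $M(r)$ and is $\alpha M(r)$-Lipschitz,*

*(ii) $\mathfrak g^2\le\beta^2G^2+\beta HU$ everywhere, and $\mathfrak g\le\Gamma$ on $K$, and*

*(iii) $U$ is locally Lipschitz, $U$ and $|\nabla U|$ grow at most polynomially, and $|\nabla_{A^k}U|^2\le B^2M_k^2(1+U)$ almost everywhere.*

*Proof of Lemma 2.2.* Suppose that $\|A^j\|\le t$ for $j\ne k$, and let $T=1+\alpha t$. We have $|\Psi^1|\le2\tau$, and $|\Psi^{j+1}|\le\alpha t|\Psi^j|+\tau$ for $j<k$. Hence $|\Psi^k|\le2\tau T^{k-1}$.

Adding a matrix $E$ to $A^k$ changes $z^k$ by at most $2\tau T^{k-1}|E|$, and each later layer multiplies the change by at most $T$. Thus $z^j$ changes by at most $2\tau T^{j-1}|E|$ for $j\ge k$. In particular, $A^k\mapsto\mathcal N^\theta(x)$ is $M_k$-Lipschitz. Changing the hidden layers one at a time and applying the Cauchy–Schwarz inequality gives item (i).

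The first part of item (ii) follows from (1.2). By (1.2) the function $z\mapsto(G^2+H\mathbf l(z,y))^{1/2}$ is also $H/2$-Lipschitz, so
$$\mathfrak g(\theta)\le(\beta^2G^2+\beta HU_0)^{1/2}+\beta H\sup\nolimits_{\mathcal X}|\mathcal N^\theta|.$$
On $K$ we have $|\mathcal N^\theta|\le rM(r)$, which gives the second part.

Convexity of the loss gives
$$U(\theta)-U(\theta')\le\mathfrak g(\theta)\sup\nolimits_{\mathcal X}|\mathcal N^\theta-\mathcal N^{\theta'}|.\tag{2.1}$$
Together with the bounds above and $\mathfrak g^2\le B^2(1+U)$, this proves item (iii). ∎

### 2.3 A Lyapunov type estimate for the risk function

**Proposition 2.3.** *Assume Setting 2.1. Then $\langle v,\nabla U\rangle\ge L(U-U_0)$ at every point where $U$ is differentiable.*

*Proof of Proposition 2.3.* Fix $k$. For $s>0$ let $\theta_s$ arise from $\theta$ by replacing $W^k$ with $W^k+(s-1)W^kP_k$ and replacing $b^j$ with $sb^j$ for all $j\ge k$. On $\mathcal X$ this multiplies $z^k$ by $s$. By homogeneity of $\phi$ it then multiplies $z^{k+1},\dots,z^L$ by $s$. Hence
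$$U(\theta_s)=\beta\int\mathbf l(s\mathcal N^\theta(x),y)\,d\mu.$$
The right side is convex in $s\ge0$ and equals $U_0$ at $s=0$. Its derivative at $s=1$ is therefore at least $U(\theta)-U_0$. This means that
$$\langle W^kP_k,\nabla_{W^k}U\rangle+\sum_{j\ge k}\langle b^j,\nabla_{b^j}U\rangle\ge U-U_0.$$
Sum over $k$. The bias $b^j$ appears $j$ times. If $\tau_j=0$, then $\nabla_{b^j}U=0$, so its coefficient may be replaced by $1$. ∎

## 3 Auxiliary results on logarithmic Sobolev inequalities

This section does not involve networks. Subsection 3.1 states the known results that we use and derives two consequences. Subsection 3.2 shows that a small additive defect in an LSI can be removed at almost no cost. This is needed for the sharp constant in Theorem 1.1(iv).

### 3.1 Known results and two consequences

We say that $\rho$ satisfies $\mathrm{LS}(C,d)$ if $\operatorname{Ent}_\rho(f^2)\le2C\,\mathcal E_\rho(f)+d\,\rho(f^2)$ for all test functions $f$. Facts (A)–(F) can be found in [3, Chapters 5 and 6], with [4] for the nonsmooth case of (A). Fact (G) is [19, Theorem 5.32].

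**(A)** (Bakry–Émery.) If $\rho$ has a log-concave density with respect to a standard Gaussian measure, possibly vanishing outside a convex set, then $C_{\rm LS}(\rho)\le1$.

**(B)** One has $\operatorname{Var}_\rho\le C_{\rm LS}(\rho)\,\mathcal E_\rho$. By Rothaus' lemma, $\mathrm{LS}(C,d)$ and $\operatorname{Var}_\rho\le C'\mathcal E_\rho$ imply $C_{\rm LS}(\rho)\le C+(d+2)C'/2$.

**(C)** (Holley–Stroock.) Multiplying a density by a function with values in $[c_1,c_2]\subset(0,\infty)$ and renormalizing multiplies $C_{\rm LS}$ by at most $c_2/c_1$.

**(D)** For nonnegative $F,F_1,F_2$,
$$\operatorname{Ent}_\rho(F_1+F_2)\le\operatorname{Ent}_\rho F_1+\operatorname{Ent}_\rho F_2,\qquad \rho(Fh)\le\operatorname{Ent}_\rho F+\rho(F)\log\rho(e^h),$$
and $\operatorname{Ent}_\rho F\ge\rho(F)\log(1/\rho(F>0))$. If $\rho=\bigotimes_i\rho_i$, then $\operatorname{Ent}_\rho F\le\sum_i\rho(\operatorname{Ent}_{\rho_i}F)$.

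**(E)** (Herbst.) If $C_{\rm LS}(\rho)\le1$ and $Y$ is 1-Lipschitz, then $\log\rho(e^{tY})\le t\rho(Y)+t^2/2$ for all $t\in\mathbb R$.

**(F)** (Euclidean LSI.) If $F\in H^1(\mathbb R^d)$, $\int F^2=1$ and $\epsilon>0$, then $\int F^2\log F^2\le2\epsilon\int|\nabla F|^2-\frac d2\log(2\pi e^2\epsilon)$.

**(G)** A standard Gaussian $i\times j$ matrix has expected operator norm at most $\sqrt i+\sqrt j$.

**Lemma 3.1.** *(i) If $C_{\rm LS}(\rho)\le1$ and $Y\ge0$ is 1-Lipschitz, then every test function $f$ satisfies*
$$\rho(f^2Y^2)\le8\operatorname{Ent}_\rho(f^2)+(2\rho(Y)^2+6)\,\rho(f^2).$$

*(ii) Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, with variable $u$. Let $\epsilon\in(0,1]$, and let $g$ be locally Lipschitz with $g$ and $\nabla g$ of polynomial growth. Then*
$$\operatorname{Ent}_{\gamma_d}(g^2)\le\gamma_d\Bigl(2\epsilon|\nabla g|^2+\tfrac12|u|^2g^2+\tfrac d2\log(1/\epsilon)\,g^2\Bigr).$$

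*Proof of Lemma 3.1.* By (E), $\rho(Y\ge\rho(Y)+t)\le e^{-t^2/2}$ for $t\ge0$. Integration gives $\rho\bigl(e^{(Y-\rho(Y))_+^2/4}\bigr)\le2$. Hence $\log\rho(e^{Y^2/8})\le\rho(Y)^2/4+\log2$, and (D) with $h=Y^2/8$ proves item (i).

For item (ii) assume $\gamma_d(g^2)=1$. Let $\varphi$ be the density of $\gamma_d$ and let $F=g\sqrt\varphi$. Direct computation and Gaussian integration by parts give
$$\int F^2\log F^2=\operatorname{Ent}_{\gamma_d}(g^2)-\tfrac12\gamma_d(|u|^2g^2)-\tfrac d2\log(2\pi),$$
$$\int|\nabla F|^2=\gamma_d(|\nabla g|^2)-\tfrac14\gamma_d(|u|^2g^2)+\tfrac d2.$$
Insert these into (F) and drop the nonpositive terms $(\epsilon-1)d$ and $-\frac\epsilon2\gamma_d(|u|^2g^2)$. ∎

### 3.2 Removal of small defects

**Lemma 3.2.** *For every $\varepsilon>0$ there exists $\eta>0$ such that, for all $\rho$ and $C$, the inequality $\mathrm{LS}(C,\eta)$ implies $C_{\rm LS}(\rho)\le(1+\varepsilon)C$.*

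*Proof of Lemma 3.2.* Let $\eta=t^4$, where $t\in(0,\frac14]$ will be chosen small. If $\rho(f\ne0)\le\frac12$, then (D) gives $(\log2-\eta)\rho(f^2)\le2C\mathcal E_\rho(f)$. Apply this to the positive and negative parts of a test function minus its median. We obtain $\operatorname{Var}_\rho\le4C\mathcal E_\rho$.

It suffices to treat $f=1+sg\ge0$ with $s>0$, $\rho(g)=0$ and $\rho(g^2)=1$. Put $A=C\mathcal E_\rho(g)$, so that $A\ge\frac14$. We must show that $s^{-2}\operatorname{Ent}_\rho(f^2)\le2(1+\varepsilon)A$. If $s\ge t$, the hypothesis bounds the left side by $2A+2t^2$.

Now let $s<t$. Put $\Phi(u)=u\log u-u+1$ and $\psi(u)=u^{-2}\Phi((1+u)^2)\ge0$, with $\psi(0)=2$. For $u\ge-1$, Taylor's formula gives
$$\psi(u)=4\int_0^1(1-y)\bigl(1+\log(1+yu)\bigr)\,dy.$$
So $\psi$ is increasing and concave on $[-1,\infty)$. Since $\psi(-1)=1$, we have $\psi(u)\ge2+u$ on $[-1,0]$. Considering $g\ge0$ and $g<0$ separately, and using $sg\ge-1$, we obtain
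$$\psi(sg)\le\psi(tg)+2\min\{t|g|,1\}.$$

The identity $\rho(\Phi(F))=\operatorname{Ent}_\rho F+\Phi(\rho(F))$ shows that $s^{-2}\operatorname{Ent}_\rho(f^2)\le\rho(g^2\psi(sg))$. With the hypothesis and $\Phi(1+t^2)\le t^4$, it also shows that
$$\rho(g^2\psi(tg))=t^{-2}\bigl[\operatorname{Ent}_\rho((1+tg)^2)+\Phi(1+t^2)\bigr]\le2A+3t^2.$$
Moreover, $\rho(g^2\log_+g^2)\le\operatorname{Ent}_\rho(g^2)+1/e\le2A+1$. Splitting according to whether $g^2\le1/t$ gives
$$\rho\bigl(g^2\min\{t|g|,1\}\bigr)\le\sqrt t+\frac{2A+1}{\log(1/t)}.$$

In both cases, therefore,
$$s^{-2}\operatorname{Ent}_\rho(f^2)\le2A+3t^2+2\sqrt t+\frac{4A+2}{\log(1/t)}.$$
Since $1\le4A$, this is at most $2(1+\varepsilon)A$ when $t$ is small in terms of $\varepsilon$ alone. ∎

The next statement is a version for small perturbations of a result of Aida and Shigekawa [1].

**Corollary 3.3.** *For every $\varepsilon>0$ there exists $\kappa_\varepsilon\in(0,1]$ with the following property. If $C_{\rm LS}(\rho)\le1$ and $h$ is bounded and $\kappa_\varepsilon$-Lipschitz with $\rho(e^{-h})=1$, then $C_{\rm LS}(e^{-h}\rho)\le1+\varepsilon$.*

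*Proof of Corollary 3.3.* Let $h$ be $t$-Lipschitz with $t\in(0,1]$. Let $\nu=e^{-h}\rho$, let $\nu(f^2)=1$, and put $g=fe^{-h/2}$. By (E), $0=\log\rho(e^{-h})\le-\rho(h)+t^2/2$. Hence (D) and (E) give
$$\rho(g^2h)\le t\operatorname{Ent}_\rho(g^2)+t\log\rho(e^{h/t})\le t\operatorname{Ent}_\rho(g^2)+t.$$
Also $|\nabla g|^2\le(1+t)(|\nabla f|^2+tf^2/4)e^{-h}$. Therefore
$$\operatorname{Ent}_\nu(f^2)=\operatorname{Ent}_\rho(g^2)+\rho(g^2h)\le2(1+t)^2\mathcal E_\nu(f)+3t.$$
For small $t$ the claim follows from Lemma 3.2. ∎

## 4 Entropy estimates for the unrestricted posterior

In this section we bound $C_{\rm LS}(\Pi)$ in terms of $C_K$; see Theorem 4.4. The proof uses the operator norm estimate in Corollary 4.2 and the defective LSI in Proposition 4.3. Both rest on Proposition 4.1, which integrates Proposition 2.3 by parts. Integrated estimates of this kind are called U-bounds in [9]. Combining them with a local Poincaré inequality follows [2].

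### 4.1 Lyapunov type estimates for the posterior

For a test function $f$, split its gradient in layer $k$ into the orthogonal parts
$$\nabla_k^\parallel f=((\nabla_{W^k}f)P_k,\ \nabla_{b^k}f),\qquad \nabla_k^\perp f=(\nabla_{W^k}f)(I-P_k).$$
Let $\mathcal E^\parallel(f)=\sum_k\Pi(|\nabla_k^\parallel f|^2)$ and $\mathcal E^\perp(f)=\sum_k\Pi(|\nabla_k^\perp f|^2)$. Then $\mathcal E=\mathcal E^\parallel+\mathcal E^\perp$.

**Proposition 4.1.** *Assume Setting 2.1. Then every test function $f$ satisfies*
$$\Pi\bigl(f^2(LU+V/2)\bigr)\le LD\,\Pi(f^2)+2\omega\,\mathcal E^\parallel(f).$$

*Proof of Proposition 4.1.* When the other layers are fixed, the $k$-th block of $v$ is linear in $A^k$, with trace $\ell_k(\operatorname{rank}P_k+\omega_k)$. Integrate by parts in $A^k$, which Lemma 2.2(iii) permits. Then integrate over the other layers and sum over $k$. No derivative of $P_k$ occurs, and we get
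$$\Pi\bigl(f^2(\langle v,\nabla U\rangle+V)\bigr)=\Pi\Bigl(f^2\sum_k\ell_k(\operatorname{rank}P_k+\omega_k)\Bigr)+2\,\Pi(f\langle v,\nabla f\rangle).$$
The sum of traces is at most $L(D-U_0)$. Since $|v|^2\le\omega V$, we have
$$2f\langle v,\nabla f\rangle\le\tfrac12f^2V+2\omega\sum_k|\nabla_k^\parallel f|^2.$$
Now apply Proposition 2.3. ∎

**Corollary 4.2.** *Assume Setting 2.1. Then every test function $f$ satisfies*
$$\Pi(f^2S^2)\le6LD\,\Pi(f^2)+12L\,\mathcal E(f).$$

*Proof of Corollary 4.2.* Let $Y_k=\|W^k(I-P_k)\|$. We have
$$A^k(A^k)^\top=W^k(I-P_k)(W^k)^\top+W^kP_k(W^k)^\top+b^k(b^k)^\top,$$
so $S^2\le V+\sum_kY_k^2$. Proposition 4.1 gives $\Pi(f^2V)\le2LD\,\Pi(f^2)+4L\,\mathcal E(f)$.

Condition on the layers other than $k$ and on $(W^kP_k,b^k)$. Under $\Pi$, the matrix $W^k(I-P_k)$ is then standard Gaussian on its subspace, because $U$ does not depend on it. Lemma 3.1(i), (A) and (G) give
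$$\Pi(f^2Y_k^2)\le16\,\Pi(|\nabla_k^\perp f|^2)+(4\ell_k+4\ell_{k-1}+6)\,\Pi(f^2).$$
The coefficients of $\Pi(f^2)$ sum to at most $7D$. Finally, $2L+7\le6L$ and $4L+16\le12L$. ∎

### 4.2 A defective logarithmic Sobolev inequality

**Proposition 4.3.** *Assume Setting 2.1. Then $\Pi$ satisfies $\mathrm{LS}(\omega+5\delta,\Delta)$.*

*Proof of Proposition 4.3.* Let $\Pi(f^2)=1$ and $g=Z^{-1/2}e^{-U/2}f$. Then $\gamma(g^2)=1$. Since $Z\le1$,
$$\operatorname{Ent}_\Pi(f^2)\le\operatorname{Ent}_\gamma(g^2)+\Pi(f^2U).\tag{4.1}$$

Use (D) to tensorize $\operatorname{Ent}_\gamma(g^2)$ over the layers. In the $k$-th term all other layers are fixed, so $P_k$ and $M_k$ are constant. We may therefore tensorize that term again, over the independent Gaussian variables $W^k(I-P_k)$ and $u_k=(W^kP_k,b^k)$.

The function $U$ does not depend on $W^k(I-P_k)$. By (A), these variables contribute at most $2\mathcal E^\perp(f)$ in total.

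For $u_k$ apply Lemma 3.1(ii) with $\epsilon_k=\delta/(1+B^2M_k^2)$. Lemma 2.2(iii) gives
$$2\epsilon_k|\nabla_k^\parallel g|^2\le\delta\bigl(4|\nabla_k^\parallel f|^2+(1+U)f^2\bigr)Z^{-1}e^{-U}.$$
The dimensions of the $u_k$ sum to at most $D$. Also $\sum_k|u_k|^2\le V$ and $M_k\le M(S)$. With (4.1) and $1+\delta L\le L$ we obtain
$$\operatorname{Ent}_\Pi(f^2)\le2\mathcal E^\perp(f)+4\delta\mathcal E(f)+\delta L+\Pi\bigl(f^2(LU+V/2)\bigr)+\frac D2\,\Pi\Bigl(f^2\log\frac{1+B^2M(S)^2}\delta\Bigr).\tag{4.2}$$

Let $r_1=L\sqrt{D/\delta}$. Since $M(S)^2\le M(r_1)^2\max\{1,S^2/r_1^2\}^{L-1}$,
$$\frac D2\log\frac{1+B^2M(S)^2}\delta\le\frac D2\log\frac{1+B^2M(r_1)^2}\delta+\frac{\delta S^2}{2L}.$$
Insert this into (4.2) and apply Proposition 4.1 and Corollary 4.2. The gradient terms add up to
$$2\mathcal E^\perp(f)+2\omega\mathcal E^\parallel(f)+10\delta\mathcal E(f)\le2(\omega+5\delta)\mathcal E(f).$$
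The remaining terms add up to
$$\delta L+LD+3\delta D+\frac D2\log\frac{1+B^2M(r_1)^2}\delta\le\Delta.\qquad∎$$

### 4.3 Reduction to bounded operator norms

**Theorem 4.4.** *Assume Setting 2.1 and let $C^*=\max\{C_K,\ \omega+11\delta\}$. Then*

*(i) $\Pi$ satisfies $\mathrm{LS}(C^*,\ \delta+20C^*/r^2)$,*

*(ii) $C_{\rm LS}(\Pi)\le5C^*+30(C^*)^2/r^2$, and*

*(iii) $C_{\rm LS}(\Pi)\le2\Delta(C_K+1)$.*

*Proof of Theorem 4.4.* The constant $C_K$ is finite by (A) and (C). The function $S$ is 1-Lipschitz, $\{S\le r\}\subseteq K$, and $6LD\le\Delta$. Corollary 4.2 with $f=1$ gives $\Pi(K^c)\le\Delta/r^2\le\delta/16$. Hence $\log(1/\Pi(K))\le\delta$.

Let $\vartheta=\frac\pi2\min\{1,(2S/r-1)_+\}$. For a test function $f$ put $f_1=f\cos\vartheta$ and $f_2=f\sin\vartheta$. Then $f^2=f_1^2+f_2^2$ and
$$\mathcal E(f_1)+\mathcal E(f_2)=\mathcal E(f)+\Pi(f^2|\nabla\vartheta|^2)\le\mathcal E(f)+10r^{-2}\Pi(f^2).\tag{4.3}$$
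The function $f_1$ vanishes outside $K$, so
$$\operatorname{Ent}_\Pi(f_1^2)=\Pi(K)\operatorname{Ent}_{\Pi_K}(f_1^2)+\Pi(f_1^2)\log\frac1{\Pi(K)}\le2C_K\mathcal E(f_1)+\delta\,\Pi(f^2).$$
The function $f_2$ vanishes on $\{S\le r/2\}$. Corollary 4.2 therefore gives $(r^2/4-\Delta)\Pi(f_2^2)\le12L\mathcal E(f_2)$. Since $r^2/4-\Delta\ge L\Delta/\delta$, we get $\Delta\Pi(f_2^2)\le12\delta\mathcal E(f_2)$. By Proposition 4.3,
$$\operatorname{Ent}_\Pi(f_2^2)\le2(\omega+11\delta)\mathcal E(f_2).$$
Adding the two entropy bounds and using (D) and (4.3) proves item (i).

Next let $g=f-\Pi_K(f)$. Apply (B) on $K$ and Corollary 4.2 outside $K$. This gives
$$\Pi(g^2)\le C_K\mathcal E(f)+r^{-2}\Pi(g^2S^2)\le C_K\mathcal E(f)+\tfrac12\Pi(g^2)+\tfrac12\mathcal E(f).$$
Thus $\operatorname{Var}_\Pi\le(2C_K+1)\mathcal E\le3C^*\mathcal E$. By (B), this and item (i) give item (ii). By (B) and Proposition 4.3,
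$$C_{\rm LS}(\Pi)\le\omega+5\delta+(\Delta+2)(C_K+\tfrac12)\le2\Delta(C_K+1),$$
which is item (iii). ∎

## 5 Entropy estimates for the restricted posterior

In this section we bound $C_K$. As in [16], we condition on the hidden layers and use the two-scale method of [8]. The argument of [16] uses second derivatives and boundedness of the activation. Here the conditional moments come from another dilation, in Lemma 5.1, and Proposition 5.2 uses only first derivatives.

Write $\theta=(w,a)$ with $a=A^L$. Then $K=K'\times\mathcal B$, where $K'$ and $\mathcal B=\{\|a\|\le r\}$ are compact and convex. Let $\gamma'$ and $\gamma''$ be the priors of $w$ and $a$, and put
$$\mathcal Z(w)=\int_{\mathcal B}e^{-U(w,a)}\,\gamma''(da).$$
Then $\Pi_K(dw,da)=\nu(dw)\Pi_w(da)$, where $\nu\propto\mathcal Z\,\mathbb 1_{K'}\gamma'$ and $\Pi_w\propto e^{-U(w,\cdot)}\mathbb 1_{\mathcal B}\gamma''$. The function $U(w,\cdot)$ is convex, so (A) gives $C_{\rm LS}(\Pi_w)\le1$.

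### 5.1 The conditional law of the output layer

**Lemma 5.1.** *Assume Setting 2.1 and let $w\in K'$. Then*

*(i) $\Pi_w(U)\le J$, and $\Pi_w(|a\xi|^2)\le2J|\xi|^2$ for all $\xi\in\mathbb R^{\ell_{L-1}+1}$, and*

*(ii) $\frac16(1+\Gamma rM(r))^{-p}e^{-U_*}\le\mathcal Z(w)\le e^{-\inf U}$.*

*Proof of Lemma 5.1.* Let $Q$ be the orthogonal projection onto $\operatorname{span}\{\Psi^L(x):x\in\mathcal X\}$. For $s\in(0,1]$ let $T_sa=a(I-(1-s)Q)$. The map $T_s$ increases neither $|a|$ nor $\|a\|$. It has determinant at least $s^p$, and it multiplies the network output on $\mathcal X$ by $s$.

Let $\varrho(a)=e^{-U(w,a)-|a|^2/2}$. Since $T_s\mathcal B\subseteq\mathcal B$, a change of variables gives $\Pi_w\bigl((\varrho\circ T_s)/\varrho\bigr)\le s^{-p}$. Convexity gives $U(w,T_sa)\le sU(w,a)+(1-s)U_0$. By Jensen's inequality,
$$\Pi_w\Bigl((1-s)(U-U_0)+\tfrac{1-s^2}2|aQ|^2\Bigr)\le p\log(1/s).$$
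Divide by $1-s$ and let $s\uparrow1$. We obtain $\Pi_w(U+|aQ|^2)\le J$.

The reflection $a\mapsto a(2Q-I)$ preserves $\Pi_w$. Hence the mean of $a$ equals the mean of $aQ$, and its squared norm is at most $J$. By (B), each of the $\ell_L$ coordinates of $a\xi$ has variance at most $|\xi|^2$. Since $\ell_L\le J$, item (i) follows.

The upper bound in item (ii) is immediate. For the lower bound, let $b_*$ attain the minimum that defines $U_*$, and let $a_*=(0,b_*)$. We have $r^2\ge384D$ and $|a_*|^2\le2U_0\le2D$, so $a_*\in\frac12\mathcal B$. By (G) and Markov's inequality, $\gamma''(\frac12\mathcal B)\ge\frac12$.

Take $s=(1+\Gamma rM(r))^{-1}$. For $a\in\frac12\mathcal B$ we have $a_*+T_sa\in\mathcal B$. By (2.1) and Lemma 2.2,
$$U(w,a_*+T_sa)\le U(w,a_*)+1.$$
Restrict the integral that defines $\mathcal Z(w)$ to $a_*+T_s(\frac12\mathcal B)$, and use $U(w,a_*)+|a_*|^2/2=U_*$. This gives
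$$\mathcal Z(w)\ge s^pe^{-U_*-1}\int_{\frac12\mathcal B}e^{-\langle a_*,T_sa\rangle}\,\gamma''(da).$$
By the symmetry $a\mapsto-a$, the integral is at least $\gamma''(\frac12\mathcal B)\ge\frac12$. Since $2e\le6$, item (ii) follows. ∎

### 5.2 Two-scale estimates

**Proposition 5.2.** *Assume Setting 2.1. Then $\log\mathcal Z$ is $\kappa$-Lipschitz on $K'$, and*
$$C_K\le(1+\zeta)^2\max\{1,C_{\rm LS}(\nu)\}.$$

*Proof of Proposition 5.2.* Write $M=M(r)$. Fix $w$ in the interior of $K'$ and a unit vector $e$, and let $\partial_e$ be the one-sided derivative in $w$ along $e$. Since $\phi$ is piecewise linear, $\partial_e\Psi^L(x)$ exists for every $x$. Its norm is at most $\alpha M$ by Lemma 2.2(i). Dominated convergence justifies the differentiations below. Put
$$X(a)=\partial_eU(w,a)=\beta\int\langle\nabla_z\mathbf l,\ a\,\partial_e\Psi^L\rangle\,d\mu,\qquad Y(a)=\frac1{\alpha M}\Bigl(\int|a\,\partial_e\Psi^L|^2\,d\mu\Bigr)^{1/2}.$$
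Then $Y$ is 1-Lipschitz and $|X|\le\alpha M\mathfrak gY$. Lemmas 5.1(i) and 2.2(ii) give $\Pi_w(Y^2)\le2J$ and $\Pi_w(\mathfrak g^2)\le B^2$. Hence
$$|\partial_e\log\mathcal Z|=|\Pi_w(X)|\le\alpha MB\sqrt{2J}=\kappa.$$
Since $K'$ is convex, the first claim follows.

For the second claim it suffices, by approximation, to consider smooth $f>0$. Let
$$g(w)=\Pi_w(f^2)^{1/2},\qquad q=f^2/g^2,\qquad \mathcal H=\Pi_w(q\log q).$$
Differentiating the conditional expectation gives
$$\partial_e(g^2)=2\,\Pi_w(f\,\partial_ef)-g^2\,\Pi_w((q-1)X).\tag{5.1}$$

We bound the last term by a weighted Pinsker argument in the spirit of [5]. Jensen's inequality gives $\Pi_w(\sqrt q)\ge e^{-\mathcal H/2}$, so $\Pi_w((\sqrt q-1)^2)\le\min\{\mathcal H,2\}$. Lemma 3.1(i) gives $\Pi_w(qY^2)\le8\mathcal H+4J+6$. Now factor $q-1=(\sqrt q-1)(\sqrt q+1)$, apply the Cauchy–Schwarz inequality, and use $\mathfrak g\le\Gamma$ and $J\ge1$:
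$$\Pi_w((q-1)X)^2\le2\alpha^2M^2\Gamma^2\min\{\mathcal H,2\}\,(8\mathcal H+6J+6)\le56\,\alpha^2M^2\Gamma^2J\,\mathcal H.$$
The LSI for $\Pi_w$ gives $g^2\mathcal H\le2\Pi_w(|\nabla_af|^2)$. So (5.1) implies, almost everywhere in $K'$,
$$|\nabla g|\le\Pi_w(|\nabla_wf|^2)^{1/2}+\zeta\,\Pi_w(|\nabla_af|^2)^{1/2}.$$
It follows that $|\nabla g|^2\le(1+\zeta)\Pi_w(|\nabla_wf|^2+\zeta|\nabla_af|^2)$. Finally,
$$\begin{aligned}\operatorname{Ent}_{\Pi_K}(f^2)&=\nu\bigl(\operatorname{Ent}_{\Pi_w}(f^2)\bigr)+\operatorname{Ent}_\nu(g^2)\\&\le2\,\Pi_K(|\nabla_af|^2)+2C_{\rm LS}(\nu)(1+\zeta)\,\Pi_K(|\nabla_wf|^2+\zeta|\nabla_af|^2).\end{aligned}$$
Both $1+\zeta$ and $1+\zeta(1+\zeta)$ are at most $(1+\zeta)^2$, which proves the claim. ∎

**Corollary 5.3.** *Assume Setting 2.1, let $\varepsilon>0$, and let $\kappa_\varepsilon$ be as in Corollary 3.3. Then*

*(i) $C_K\le6(1+\zeta)^2(1+\Gamma rM(r))^p\,e^{U_*-\inf U}$, and*

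*(ii) if $\kappa\le\kappa_\varepsilon$, then $C_K\le(1+\varepsilon)(1+\zeta)^2$.*

*Proof of Corollary 5.3.* By (A), the measure $\gamma'(\,\cdot\mid K')$ has LSI constant at most $1$. For item (i), combine (C), Lemma 5.1(ii) and Proposition 5.2, noting that $U_*\ge\inf U$. For item (ii), extend $\log\mathcal Z$ to a bounded $\kappa$-Lipschitz function on the whole space, and combine Corollary 3.3 with Proposition 5.2. ∎

## 6 Logarithmic Sobolev inequalities for deep ReLU networks

In this section we combine Theorem 4.4 with Corollary 5.3. Subsection 6.1 treats arbitrary architectures, Subsection 6.2 proves Theorem 1.1, and Subsection 6.3 treats low temperatures.

### 6.1 Arbitrary widths, data and temperatures

**Theorem 6.1.** *Assume Setting 2.1. Then*
$$C_{\rm LS}(\Pi)\le14\,\Delta\,(1+\zeta)^2\,(1+\Gamma rM(r))^p\,\exp(U_*-\inf U)<\infty.$$

*Proof of Theorem 6.1.* Insert Corollary 5.3(i) into Theorem 4.4(iii). ∎

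### 6.2 Bounds that are uniform in the width

*Proof of Theorem 1.1.* We first prove the upper bounds, all of which are at least $1$. If $\ell_0>n$, rotate the input space so that the data lie in the first $n$ coordinates. The other columns of $W^1$ then form an independent standard Gaussian factor of $\Pi$. By (A) and (D) we may discard this factor, so we assume $\ell_0\le n$.

Use Setting 2.1 with the empirical measure $\mu$ and with
$$\beta=n,\qquad\alpha=\mathbf c/\sqrt m,\qquad\tau=\mathbf c,\qquad D=6L\mathbf c\,nm.$$
Let $\Lambda=\log(n+2)$, and let $\lesssim$ hide factors that depend only on $L$, $\mathbf c$ and $\delta$. The definitions give, in order,
$$U_*\le U_0\le J\lesssim n,\qquad B\lesssim n,\qquad M(L\sqrt{D/\delta})^2\lesssim n^{L-1},$$
$$nm\le\Delta\le r^2\lesssim nm\Lambda,\qquad M(r)^2\lesssim(n\Lambda)^{L-1}.$$
Since $\zeta=3\sqrt2\,\kappa+6\alpha r\beta HM(r)^2\sqrt J$, it follows that
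$$\kappa^2\lesssim\frac{n^{L+2}\Lambda^{L-1}}m\lesssim\frac{n^{L+3}}m,\qquad \zeta^2\lesssim\kappa^2+H^2n^{2L+2}\Lambda^{2L-1}\lesssim\kappa^2+H^2n^{2L+3}.\tag{6.1}$$

*Item (ii).* Take $\delta=\frac12$. By (6.1) there is $c_0\ge1$ such that $m\ge c_0n^{L+3}$ implies $\kappa\le\kappa_1$. Corollary 5.3(ii) then gives $C^*\lesssim n^{2L+3}$. Since $r^2\ge nm\ge n^{L+4}$, Theorem 4.4(ii) gives $C_{\rm LS}(\Pi)\lesssim n^{3L+2}$.

*Item (i).* For $m\ge c_0n^{L+3}$ use the bound just proved. For smaller $m$, the quantities $\Delta$, $\zeta$, $\Gamma$, $r$ and $M(r)$ are bounded by a fixed power of $n+1$, while $p$ and $U_*$ are at most $\mathbf cn$. Theorem 6.1 gives the claim.

*Item (iii) and the upper bound in item (iv).* Let $H=0$ and $\varepsilon'\in(0,\frac12]$. Let $\eta$ be given by Lemma 3.2 for $\varepsilon'$, and take $\delta=\min\{\varepsilon',\eta/2\}$. If $m/n^{L+3}$ is large enough in terms of $L$, $\mathbf c$ and $\varepsilon'$, then (6.1) and Corollary 5.3(ii) give $C_K\le1+\varepsilon'$. Hence $C^*\le\omega+11\varepsilon'$. Since $r^2\ge m$, we may also assume $20C^*/r^2\le\eta/2$. Theorem 4.4(i) and Lemma 3.2 now give
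$$C_{\rm LS}(\Pi)\le(1+\varepsilon')(\omega+11\varepsilon').$$
For small $\varepsilon'$ this is at most $\omega+\varepsilon$. We always have $\omega\le L$, and $\omega=1$ when $\tau_2=\dots=\tau_L=0$.

*The lower bound in item (iv).* Condition on the hidden layers and on $(W^LP_L,b^L)$. Then $W^L(I-P_L)$ is standard Gaussian in dimension at least $\ell_L(m-n)$. So the variances under $\Pi$ of the $\ell_Lm$ entries of $W^L$ sum to at least $\ell_L(m-n)$. By (B), each variance is at most $C_{\rm LS}(\Pi)$. Hence $C_{\rm LS}(\Pi)\ge1-n/m$, which is at least $1-\varepsilon$ for large $c$. ∎

### 6.3 Low temperature asymptotics

We now fix the network and the weight decay $\lambda>0$ and let the temperature tend to zero. The exponential growth rate of the LSI constant in this limit is closely related to the critical depth in simulated annealing [10]. Here it is controlled by the best constant predictor, regardless of depth and width.

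**Corollary 6.2.** *Let $\mathcal L$ be as in Setting 2.1 with $\alpha_k=\tau_k=1$ for all $k$. Let $\lambda>0$, and let $\rho_\beta(d\theta)\propto\exp\bigl(-\beta(\mathcal L(\theta)+\frac\lambda2|\theta|^2)\bigr)d\theta$. Put*
$$\mathcal L_*=\min_{\xi\in\mathbb R^{\ell_L}}\Bigl[\int\mathbf l(\xi,y)\,d\mu+\tfrac\lambda2|\xi|^2\Bigr].$$
*Then there exists $c\ge1$ such that for all $\beta\ge1$,*
$$C_{\rm LS}(\rho_\beta)\le c\,\beta^c\exp\bigl(\beta(\mathcal L_*-\inf\mathcal L)\bigr).$$

*Proof of Corollary 6.2.* The map $\theta\mapsto\sqrt{\beta\lambda}\,\theta$ sends $\rho_\beta$ to the measure $\Pi$ of Setting 2.1 with $\alpha_k=\tau_k=(\beta\lambda)^{-1/2}$. It multiplies the LSI constant by $\beta\lambda$. For these scales $U_*=\beta\mathcal L_*$ and $\inf U=\beta\inf\mathcal L$.

Take $\delta=\frac12$ and the smallest permitted $\alpha$, $\tau$ and $D$. Then $p$ does not depend on $\beta$, and $\Delta$, $\zeta$, $\Gamma$, $r$ and $M(r)$ grow at most polynomially in $\beta$. Apply Theorem 6.1. ∎

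The next result shows that this exponent is attained at every depth, up to a term of order $\lambda$.

**Proposition 6.3.** *In Corollary 6.2 let $\phi(t)=\max\{t,0\}$, $\ell_0=\ell_1=\ell_L=1$ and $\mathbf l(z,y)=(z-y)^2$. Let $\mu$ be uniform on $\{(1,1),(-1,-1)\}$. Then $\mathcal L_*-\inf\mathcal L=1$ and*
$$\liminf_{\beta\to\infty}\beta^{-1}\log C_{\rm LS}(\rho_\beta)\ge1-\tfrac12\lambda(L+4).$$

*Proof of Proposition 6.3.* The constant predictor $\xi$ has risk $1+\xi^2$, so $\mathcal L_*=1$. Define $\theta_\pm$ by
$$W^1=\pm1,\qquad W^k_{11}=1\ \ (1<k<L),\qquad W^L_{11}=\pm2,\qquad b^L=\mp1,$$
with all other entries zero. Both networks fit the data exactly, and $|\theta_\pm|^2=L+4$. In particular, $\inf\mathcal L=0$.

Let $\mathcal L_\lambda=\mathcal L+\frac\lambda2|\cdot|^2$. For $t\in(0,1)$ let $j_t=\min\{\mathcal L_\lambda(\theta):|W^1|\le t\}$. The network is constant when $W^1=0$. Since $\mathcal L_\lambda$ is continuous and coercive, $\liminf_{t\to0}j_t\ge1$.

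Let $f=\max\{-1,\min\{1,W^1/t\}\}$. Then
$$\operatorname{Var}_{\rho_\beta}f\ge\min_\pm\rho_\beta(\pm W^1\ge t),\qquad \mathcal E_{\rho_\beta}(f)\le t^{-2}\rho_\beta(|W^1|\le t).$$
By (B),
$$C_{\rm LS}(\rho_\beta)\ge t^2\,\frac{\min_\pm\int_{\{\pm W^1\ge t\}}e^{-\beta\mathcal L_\lambda}\,d\theta}{e^{-(\beta-1)j_t}\int e^{-\mathcal L_\lambda}\,d\theta}.$$
By continuity at $\theta_\pm$, the numerator is at least $\exp(-\beta\lambda(L+4)/2-o(\beta))$. Let $\beta\to\infty$ and then $t\to0$. ∎

## 7 Failure of the logarithmic Sobolev inequality for a bounded smooth activation

In this section we show that smoothness and boundedness of the activation cannot replace homogeneity. The sine function satisfies the assumptions of [16]. Their two-class model with a centered prior and one nonzero input is a special case of the next theorem, with all $\tau_k=0$. Thus their LSI for the conditioned posterior cannot be extended to the full posterior under the same assumptions, however large the width.

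**Theorem 7.1.** *Consider the network (1.1) with $\phi=\sin$, $L\ge3$ and $\ell_L=1$, with arbitrary other widths and arbitrary scales $\alpha_k>0$, $\tau_k\ge0$. Let $x\ne0$, let $U(\theta)=\log(1+e^{-\mathcal N^\theta(x)})$, and let $\Pi\propto e^{-U}\gamma$. Then $C_{\rm LS}(\Pi)=\infty$.*

*Proof of Theorem 7.1.* We construct wells at distance of order $s^3$ from the origin that carry test functions with energy only of order $s^4$. Here $s$ is a large integer. The constants $c>0$ and the constants in $O(\cdot)$ do not depend on $s$.

The preactivation $u=z^1_1(x)$ is a nonzero linear function of $\theta$. Write $\theta=ue+\eta$, where $e=\nabla u/|\nabla u|^2$ and $\eta\perp e$. Let $\eta_s$ have
$$\alpha_2W^2_{11}=\alpha_LW^L_{11}=s^2,\qquad\alpha_kW^k_{11}=1\quad(2<k<L),$$
with all other entries zero. Put $T=2\pi s^3$, $y=s^2(u-T)$, and
$$\Omega=\{\theta:\ |\eta-\eta_s|\le1/s,\ -\pi/2\le y\le3\pi/2\}.$$

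Let $\sigma$ be the $(L-2)$-fold composition of $\sin$. On $\Omega$ we have $h^1_1=\sin(y/s^2)$, and all activations are bounded by $1$. It follows successively that
$$z^2_1=y+O(1/s),\qquad h^{L-1}_1=\sigma(y)+O(1/s),\qquad \mathcal N^\theta(x)=s^2\sigma(y)+O(s).$$
On $\Omega$ we also have $|\theta|^2/2=R+O(s)$, where $R=(T^2|e|^2+|\eta_s|^2)/2\ge cs^6$. Hence the density of $\Pi$ on $\Omega$ is
$$\exp\bigl(-R-s^2\max\{-\sigma(y),0\}+O(s)\bigr).\tag{7.1}$$

Let $\psi$ be the continuous function that equals $1$ on $[-\pi/6,7\pi/6]$, vanishes outside $[-\pi/2,3\pi/2]$, and is affine on the two remaining intervals. Put
$$\chi=\min\{1,(2-2s|\eta-\eta_s|)_+\},\qquad f=\chi^s\psi(y).$$
Then $f$ is a test function supported in $\Omega$. On $\{\chi=1,\ 0\le y\le\pi\}$ we have $f=1$ and $\sigma(y)\ge0$. The volume of this set is a constant times a fixed negative power of $s$. Thus (7.1) gives
$$e^{-R-O(s)}\le\Pi(f^2)\le\Pi(\Omega)\le e^{-R+O(s)}.\tag{7.2}$$

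On $\Omega$,
$$|\nabla f|^2\le O(s^4)\bigl(\chi^{2s-2}\psi(y)^2+\mathbb 1_{\{\psi'(y)\ne0\}}\bigr).$$
For the first term, Hölder's inequality and (7.2) give
$$\Pi\bigl(\mathbb 1_\Omega\,\chi^{2s-2}\psi(y)^2\bigr)\le\Pi(f^2)^{1-1/s}\,\Pi(\Omega)^{1/s}\le O(1)\,\Pi(f^2).$$
Where $\psi'(y)\ne0$ we have $\sin y\le-\frac12$, and therefore $\sigma(y)\le-c$. By (7.1) and (7.2), this part of $\Omega$ has measure at most $e^{-cs^2+O(s)}\Pi(f^2)$. Altogether,
$$\mathcal E_\Pi(f)\le O(s^4)\,\Pi(f^2).$$
On the other hand, (D) and (7.2) give
$$\operatorname{Ent}_\Pi(f^2)\ge\Pi(f^2)\log\frac1{\Pi(\Omega)}\ge\bigl(cs^6-O(s)\bigr)\Pi(f^2).$$
The ratio $\operatorname{Ent}_\Pi(f^2)/\mathcal E_\Pi(f)$ therefore tends to infinity with $s$. ∎

## References

[1] S. Aida and I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.* 126 (1994).

[2] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.* 13 (2008).

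[3] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[4] S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10 (2000).

[5] F. Bolley and C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.* 14 (2005).

[6] P. Cattiaux, A. Guillin and L. Wu. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. *Probab. Theory Related Fields* 148 (2010).

[7] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.

[8] N. Grunewald, F. Otto, C. Villani and M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009).

[9] W. Hebisch and B. Zegarliński. Coercive inequalities on metric measure spaces. *J. Funct. Anal.* 258 (2010).

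[10] R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83 (1989).

[11] M. Hutzenthaler, A. Jentzen, K. Pohl, A. Riekert and L. Scarpa. Convergence proof for stochastic gradient descent in the training of deep neural networks with ReLU activation for constant target functions. arXiv:2112.07369.

[12] D. Kumar, S. Jha and A. Mukherjee. Langevin Monte-Carlo provably learns depth two neural nets at any size and data. arXiv:2503.10428.

[13] D. Kunin, A. Yamamura, C. Ma and S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. *ICLR*, 2023.

[14] A. Lovas, I. Lytras, M. Rásonyi and S. Sabanis. Taming neural networks with TUSLA: non-convex learning via adaptive stochastic gradient Langevin algorithms. arXiv:2006.14514.

[15] M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

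[16] N. Tiwary, M. Jhajharia and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.

[17] M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.

[18] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
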